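# Non-Separable, Quasiconcave Utilities are Hard – under Any Price Discrimination that Spreads Value beyond Two Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

Vazirani proposed price discrimination as the feature of real markets that makes them tractable, even for non-separable, quasiconcave utilities. We determine what it can achieve when the number $n\ge 3$ of buyers is fixed, there are $g$ goods, and utilities are monotone and of polynomial precision.

We let a middleman use any pricing rule. We ask only that the allocation be efficient up to $\varepsilon$, and that no two buyers hold more than about a $1-\gamma$ fraction of its market value, for a fixed $\gamma \le 1/4$. For $\varepsilon$ between an inverse polynomial in $g$ and a small constant, reaching such an allocation takes $g^{\Theta(1/\varepsilon)}$ bits of communication. At inverse polynomial $\varepsilon$ this is exponential, and the computational problem is PPAD-hard.

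The upper bound is a polynomial time approximation scheme for ordinary Arrow–Debreu exchange equilibrium with a fixed number of agents and quasiconcave utilities. So, in this regime, price discrimination saves at most a constant factor in the exponent. The number two is sharp: dividing the value equally between two buyers takes polynomial time.

## 1 Introduction

The Arrow–Debreu theorem [AD54] needs little more than continuous, quasiconcave and non-satiated utilities. Algorithms have needed far more. Equilibrium is PPAD-hard already for separable, piecewise-linear, concave utilities [CDDT09, CT09, VY11], and remains so when markets need only clear up to a constant error [DFHM24].

Goel and Vazirani [GV11] and Vazirani [Vaz10] suggested that the fault lies with the model. They placed a middleman between the seller and the buyers, and let him charge each buyer for the utility she receives. The resulting equilibria are Pareto optimal and, for concave utilities, are given by the convex program that maximizes $\sum_i m_i\log f_i(x_i)$.

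The main claim of [Vaz10] is that quasiconcave utilities are easy as well. Its argument needs the objective to have convex upper level sets, and this can fail. In the example of [Vaz10, Section 4.1], with equal money and $a<1/3$, the splits $(1/4,3/4)$ and $(3/4,1/4)$ both beat their midpoint. The journal version [Vaz13] has "concave" in its title.

This leaves the underlying question open. Is there *any* way of discriminating among buyers that makes markets with quasiconcave utilities tractable and keeps them efficient?

### 1.1 Price discrimination and our results

One answer is trivial: the middleman takes everyone's money and gives all the goods to one buyer. Binary search lets him divide the goods between two buyers instead. We show that on some markets he cannot do better.

Call an outcome *$\gamma$-dispersed* if, whichever two buyers we remove, the others hold goods worth at least a $\gamma$ fraction of the supply. Let $\varepsilon$ be the fraction of value that may be wasted. Our results concern monotone, quasiconcave utilities of polynomial precision (Section 2), and a fixed number $n$ of buyers.

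- For $n\ge3$ and $1/g\le\gamma\le 1/4$, a $\gamma$-dispersed outcome requires $g^{\Omega(\gamma^2/\varepsilon)}$ bits of randomized communication, provided $\varepsilon/\gamma^2$ lies between $g^{-1/20}$ and a small constant (Theorem 3). The bound holds for smooth utilities and places no limit on computation.
- For $n\ge 3$, fixed $\gamma$ and inverse polynomial $\varepsilon$, the problem is PPAD-hard for polynomial time computable utilities (Theorem 4).
- An $\varepsilon$-equilibrium of an exchange market, with no discrimination at all, can be found in time $g^{O(1/\varepsilon)}$ (Theorem 6). For fixed $\gamma$ this matches the lower bound.
- Equal shares for two buyers can be found in polynomial time (Theorem 7).

Thus, if every buyer has one dollar and the middleman never sells at a loss, he can pass about two dollars on to the seller in polynomial time. Passing on $2+\gamma$ dollars is intractable at inverse polynomial accuracy (Corollary 8). For concave utilities and fixed $n$, the dependence on $1/\varepsilon$ is polynomial (Section 6.1). So the two cases of [Vaz10] differ in complexity.

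These are worst-case results, and the constants in the exponents depend on $n$. They do not decide the complexity of the particular equilibrium of [Vaz10], which need not be dispersed.

The closest earlier work is that of Gao, Roghani, Rubinstein and Saberi [GRRS24]. They proved that finding even three colors in a cell of a high-dimensional Sperner coloring is hard, and asked about consequences for markets. Lemma 1 is a version of their theorem, which we reprove because we need it in the form of a protocol. Their cells are exponentially small, and our main task is to embed them in a convex economy at a cost of only inverse polynomial accuracy. For this we use Reed–Solomon superimposed codes [KS64] and sketches of dyadic intervals, as in [CM05]. Exponential communication bounds were known for Nash equilibrium [BR17], and bounds polynomial in $1/\varepsilon$ for envy-free cake cutting [HR23].

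On the algorithmic side, Devanur and Kannan [DK08] and Garg, Tao and Végh [GTV22] treated a fixed number of agents with piecewise-linear concave utilities. Like [GTV22], we guess utility levels and then solve a convex program. Without concavity no fixed grid of levels suffices. We build one adaptively and bound its size with the Hilbert transform, adapting the classical argument for triangular matrices [KP70].

## 2 The Market Model

There are $n$ buyers and $g\ge2$ divisible goods, each in unit supply. We write $\mathbf 1$ for the all-ones vector and $\Delta$ for the price vectors $p\ge0$ with $p\cdot\mathbf 1=1$. Constants hidden in asymptotic notation may depend on $n$.

Buyer $i$ has a continuous, nondecreasing, quasiconcave utility function $f_i:\mathbf R_+^g\to\mathbf R_+$ with $f_i(0)=0$, which is strictly increasing in the direction $\mathbf 1$. The market has *precision* $L$ if
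$$f_i(3\cdot\mathbf 1)\le2^L,\qquad f_i(x+s\mathbf 1)\ge f_i(x)+2^{-L}s\quad\text{for }x\in[0,3]^g,\ s\in[0,1].$$
Algorithms access $f_i$ by asking whether $f_i(x)\ge u$. In a protocol, only buyer $i$ knows $f_i$, messages go on a common blackboard, and at the end each buyer must know her own bundle. An algorithm yields a protocol with one bit per query.

### 2.1 Outcomes

Let $e_i(p,u)=\inf\{p\cdot x: f_i(x)\ge u\}$ be the least cost of giving buyer $i$ utility $u$. It is concave in $p$ and nondecreasing in $u$.

Prices $p\in\Delta$ and bundles $x_1,\dots,x_n$ form an **$\varepsilon$-outcome** if
$$\sum_i x_i\le(1+\varepsilon)\mathbf 1\qquad\text{and}\qquad\sum_i e_i(p,f_i(x_i))\ge1-\varepsilon .$$
The second condition bounds the value lost through unsold goods and badly chosen bundles. Buyer $i$'s **share** is $p\cdot x_i$. The outcome is **$\gamma$-dispersed** if the shares of any $n-2$ buyers sum to at least $\gamma$.

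The definition does not mention what the middleman charges, so it covers all pricing rules. Every Pareto optimal allocation is a $0$-outcome at its supporting prices. So is a market-clearing allocation in which marginal willingness to pay equals marginal cost, as perfect price discrimination requires.

### 2.2 Equilibria

In an exchange market, buyer $i$ owns a bundle $w_i\ge 0$, with $\sum_iw_i=\mathbf 1$. Fisher's model is the case $w_i=m_i\mathbf 1$. An **$\varepsilon$-equilibrium** is a pair $(p,x)$ with
$$\sum_ix_i\le\mathbf 1\qquad\text{and}\qquad e_i(p,f_i(x_i))\ge p\cdot w_i-\varepsilon\quad\text{for all }i .$$
It is an $n\varepsilon$-outcome, and each share is within $n\varepsilon$ of the buyer's income. With equal incomes, $n\ge3$ and $\varepsilon\le1/(4n)$, it is $\frac14$-dispersed.

## 3 The Coloring

A *planar instance* of side $M$ colors each $a\in\mathbf Z_{\ge0}^3$ with $a_1+a_2+a_3=M$ by some $\chi(a)\in\{1,2,3\}$ with $a_{\chi(a)}>0$. A *solution* is a cell of the triangular grid that has all three colors. Finding one is PPAD-complete when $\chi$ is given by a circuit [CD09], and takes $M^{\Omega(1)}$ randomized queries [FISV09].

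Encode each color by two bits, reading an illegal code as the first legal color. In a *shared instance*, each bit is the inner product modulo 2 of two strings of length $\Theta(\log M)$, held by two different parties. The lifting theorem of [CFKMP21, Theorem 1.2] says that this composition turns a randomized query lower bound for a search problem into a randomized communication lower bound. Hence solving a shared instance with probability $3/4$ takes $M^{\Omega(1)}$ bits. The colors of any one cell can be learned from two messages of $O(\log M)$ bits.

For each triple $J$ of buyers, take a planar instance $\chi_J$, shared between two members of $J$. Let
$$T=\Big\{t\in\mathbf Z_{\ge0}^n:\sum_kt_k=N\Big\}.$$

**Lemma 1.** *There is an absolute constant $C$ such that, for $N>4n(CM)^n$, there is a coloring $\operatorname{col}:T\to[n]$ with the following properties.*

1. *$\operatorname{col}(t)$ is computed by a protocol with at most $2n$ messages of $O(\log M)$ bits. Only buyers in $\operatorname{supp}t$ speak, and the output lies in $\operatorname{supp}t$ whatever they say. If the $\chi_J$ are given by circuits, $\operatorname{col}$ is polynomial time computable.*
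2. *If three points at pairwise $\ell_1$ distance at most $2n$ have different colors, then computing the color of one of them reveals a solution of some $\chi_J$.*

*Proof.* Let $\Delta_J$ be the triangle spanned by the unit vectors indexed by $J$, and let $o$ be its center. Let $F$ send each grid point $a/M$ to the corner named by its color, and extend $F$ linearly on cells. It is $O(M)$-Lipschitz and maps each side into itself. It maps every cell that is not a solution into the boundary.

Write $x\in\Delta_J$ as $o+\lambda(b-o)$, with $b$ on the boundary and $\lambda\in[0,1]$. Put
$$\Psi(x)=\begin{cases}F(2x-o)&\lambda\le1/2,\\(2\lambda-1)\,b+(2-2\lambda)F(b)&\lambda\ge1/2.\end{cases}$$
This map is $O(M)$-Lipschitz and fixes the boundary pointwise. Evaluating it requires the colors of one cell, and its value lies on the boundary unless that cell is a solution.

Extend $\Psi$ homogeneously. The maps for different $J$ agree on common faces, so $\Psi$ is defined on all nonnegative vectors with at most three nonzero coordinates. It is $CM$-Lipschitz in $\ell_1$ there. Indeed, the coordinatewise minimum $x''$ of $x$ and $x'$ lies in the cones of both, and $\|x-x'\|_1=\|x-x''\|_1+\|x''-x'\|_1$.

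Given $t$, set $z^0=0$. For $k=1,\dots,n$, obtain $z^k$ by adding $t_k$ to coordinate $k$ of $z^{k-1}$ and applying $\Psi$. A cell is consulted only when the argument has three nonzero coordinates. If a solution is met, stop and output $\min\operatorname{supp}t$. Otherwise $z^n$ has at most two nonzero coordinates, both in $\operatorname{supp}t$ and with sum $N$; output the index of a largest one. This gives (1).

Suppose none of the three points in (2) meets a solution. Their vectors $z^n$ are within $2n(CM)^n<N/2$ of each other, and each has an entry of at least $N/2$ at its own color. Then each has three nonzero coordinates, a contradiction. ∎

For an integer vector $v$, let
$$A(v)=\{\operatorname{col}(t):t\in T,\ t\le v\}.$$
If $\sum_kv_k<N+n$, there are at most $4^n$ such points $t$, and they are within distance $2n$ of each other. So any such $v$ with $|A(v)|\ge3$ yields a solution.

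## 4 The Encoding

We will build markets in which utility vectors play the role of points of $T$, and a buyer can have a large share only if her color occurs nearby.

Partition the goods into blocks $G_1,\dots,G_n$, and let $f_k=\min_if_{k,i}$, where $f_{k,i}$ depends only on the goods in $G_i$. Such a market **encodes** the coloring with parameters $\beta,\delta\in(0,1)$ if two conditions hold.

- **(E1)** If $f_k(x_k)\ge t_k$ for all $k$, for some $t\in T$, then $\sum_kx_k$ is at least $1+\delta$ on some good.
- **(E2)** Let $v\ge\mathbf 1$ be an integer vector with $\sum_kv_k<N+n$, and let $i\in[n]$. There are bundles $z_1,\dots,z_n$ on $G_i$ with $f_{k,i}(z_k)\ge v_k$ for all $k$, and $z_k\le\beta\mathbf 1$ for $k\ne i$. If $i\notin A(v)$, they also satisfy $\sum_kz_k\le(1-\delta)\mathbf 1$.

**Lemma 2.** *Suppose $\beta\le\gamma/(3n)$ and $\varepsilon\le\gamma\delta/8$, where $\gamma\le1$. Given a $\gamma$-dispersed $\varepsilon$-outcome of such a market, let $v_k=\lfloor f_k(x_k)\rfloor+1$. Then $\sum_kv_k<N+n$ and $|A(v)|\ge3$.*

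*Proof.* Put $u_k=f_k(x_k)$. If $\sum_k\lfloor u_k\rfloor\ge N$, some $t\in T$ satisfies $t\le u$. This contradicts (E1), as $\varepsilon<\delta$. So the first assertion holds.

Let $A=A(v)$, and let $W$ be the total price of the blocks $G_i$ with $i\notin A$. On those blocks, replace the allocation by the bundles of (E2). Every buyer still has utility at least $u_k$, so
$$1-\varepsilon\le\sum_ke_k(p,u_k)\le(1+\varepsilon)(1-W)+(1-\delta)W .$$
Hence $W\le2\varepsilon/\delta$.

Next use the bundles of (E2) on all blocks. The buyers outside $A$ each take at most $\beta$ of every good in the blocks indexed by $A$. Together they take at most the supply of the other blocks. So $\sum_{k\notin A}e_k(p,u_k)\le n\beta+W$.

The numbers $p\cdot x_k-e_k(p,u_k)$ are nonnegative and sum to at most $2\varepsilon$. Therefore
$$\sum_{k\notin A}p\cdot x_k\le n\beta+2\varepsilon/\delta+2\varepsilon<\gamma .$$
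Since the outcome is dispersed, $|A|\ge3$. ∎

### 4.1 The form of the utility functions

Both of our constructions use an integer $K$, to be specified, and the parameters
$$\eta=\frac{\gamma}{9nK},\qquad\beta=3K\eta,\qquad\delta=\frac\eta8,\qquad\sigma=\frac{\eta}{8nN}.$$
Lemma 2 then applies whenever
$$\varepsilon\le\frac{\gamma^2}{576\,nK}.\tag{1}$$

Each block $G_i$ has a family of *tests*, which are probability vectors $y$ on $G_i$. For each test and each integer $u\ge0$, buyer $k$ has a *need* $d_k(y,u)\in[0,2]$. It is nondecreasing in $u$, zero at $u=0$, and constant for $u\ge N$. Interpolate linearly in $u$ and define
$$f_{k,i}(x)=\max\{u\ge0:\ y\cdot x\ge d_k(y,u)+\sigma u\ \text{ for every test }y\text{ of }G_i\}.$$
Upper level sets are intersections of halfspaces, so $f_k$ is quasiconcave and nondecreasing. The right side of each inequality has slope in $[\sigma,3]$. Hence $f_k$ is Lipschitz, and the market has precision $O(\log(1/\sigma))$. We may pad $G_1$ with goods on which all tests vanish.

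Tests are built as follows. Let $q$ be a prime, and take the goods $[K]\times\mathbf F_q\times\mathbf F_q$. We call the first coordinate the *layer*. A *label* is a string of $\lambda$ bits, viewed as a polynomial of degree less than $\lambda$ over $\mathbf F_q$.

A choice of one label $Q_\ell$ in each layer $\ell$ defines a test $y$, uniform on the $Kq$ goods $(\ell,a,Q_\ell(a))$. For a set $\mathcal Q$ of labels in layer $\ell$, its *filter* $\phi_{\mathcal Q}$ equals $K$ on the goods $(\ell,a,Q(a))$ with $Q\in\mathcal Q$, and $0$ elsewhere. Distinct labels agree at fewer than $\lambda$ points, so
$$y\cdot\phi_{\mathcal Q}=1\ \text{ if }Q_\ell\in\mathcal Q,\qquad0\le y\cdot\phi_{\mathcal Q}\le|\mathcal Q|\lambda/q\ \text{ otherwise}.\tag{2}$$

## 5 The Lower Bounds

### 5.1 Communication

**Theorem 3.** *For every $n\ge3$ there are $c>0$ and $g_0$ with the following property. Let $g\ge g_0$, $\ 1/g\le\gamma\le1/4$ and $g^{-1/20}\le\varepsilon/\gamma^2\le c$. Suppose a randomized protocol finds, with probability $2/3$, the bundles of a $\gamma$-dispersed $\varepsilon$-outcome in every market with $n$ buyers, $g$ goods and precision at most $g$. Then it communicates at least $g^{c\gamma^2/\varepsilon}$ bits.*

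*Proof.* Let $N=B^D$, where $B\ge4^n$ and $D\ge1$ are integers chosen at the end.

**Claims.** A *claim* is a pair $\omega=(t,\xi)$, where $t\in T$ and $\xi$ is any possible transcript of the protocol for $\operatorname{col}(t)$. Its *type* is $(i,S)$, where $i$ is the output of $\xi$ and $S=\operatorname{supp}t$. Thus $i\in S$.

Buyer $k$ *endorses* $\omega$ if every message that $\xi$ attributes to her is the one she would send after the preceding messages. She can decide this from her own data. Everyone endorses the true transcript $\xi^*(t)$.

**Goods and needs.** We use $K=n(D+1)+2n+1$ layers. The labels of a claim are

- $\lceil t_k/B^s\rceil$, for each $k\in[n]$ and $0\le s\le D$;
- the pair consisting of $t$ and the first $h$ messages of $\xi$ (all of them if there are fewer), for each $0\le h\le2n$.

Labels have $\lambda=O(\log N)$ bits. Choose a prime $q$ between $16nKB\lambda$ and twice that number. Block $G_i$ contains one copy $G_{i,S}$ of $[K]\times\mathbf F_q\times\mathbf F_q$ for each $S\ni i$. A claim $\omega$ of type $(i,S)$ gives a test $y_\omega$ on $G_{i,S}$.

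On this test, buyers outside $S$ have need $0$. For $k\in S$ and integer $u\ge1$, set
$$d_k(y_\omega,u)=b_k+\eta\,[\,t_k\le u\text{ and }k\text{ endorses }\omega\,],$$
where brackets denote an indicator and
$$b_k=K\eta\quad(k\ne i),\qquad b_i=1+\eta/2-|S|\eta-(|S|-1)K\eta .$$

**Condition (E1).** If every buyer $k$ has utility at least $t_k$, the test of the claim $(t,\xi^*(t))$ gives
$$y_\omega\cdot\sum_kx_k\ge\sum_{k\in S}(b_k+\eta)=1+\eta/2 .$$

**Condition (E2).** Fix $v$ and a type $(i,S)$, and note that $v_k\le N$. For $k\in S$ and claims $\omega=(t,\xi)$ of this type, define
$$R_k(\omega)=[\,t_k\le v_k\,]-[\,t\le v,\text{ and }\xi\text{ first departs from }\xi^*(t)\text{ at a message of }k\,].$$
Then $R_k\in\{0,1\}$. If $k$ endorses $\omega$, the second term vanishes. So $d_k(y_\omega,v_k)\le b_k+\eta R_k(\omega)$ in all cases. Moreover,
$$\sum_{k\in S}R_k(\omega)\le|S|-1\qquad\text{if }i\notin A(v).\tag{3}$$
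Indeed, if $t\not\le v$, some $k\in S$ has $t_k>v_k$. If $t\le v$, then $\operatorname{col}(t)\ne i$, so $\xi\ne\xi^*(t)$, and the first departure is a message of some $k\in S$.

We now write $R_k$ in terms of labels. By the base $B$ expansion of $v_k$, the set $\{1,\dots,v_k\}$ is a disjoint union of aligned intervals, with at most $B$ of each length $B^s$. So the first term of $R_k$ is a sum of $D+1$ indicators of the form "the label in this layer belongs to $\mathcal Q$", each with $|\mathcal Q|\le B$.

For the second term, fix $h$ and consider the points $t\le v$ for which message $h$ of $\xi^*(t)$ is sent by $k$. There are at most $4^n\le B$ of them. The claim first departs at such a message if and only if its label for $h-1$ messages is the true label of one of these points and its label for $h$ messages is not. The second kind of agreement implies the first, so this is a difference of two indicators of the same form.

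Replace every indicator by its filter, and call the resulting vector $r_k$. There are at most $2K$ terms, with at most one of each sign in any layer. By (2),
$$\|r_k\|_\infty\le K,\qquad|y_\omega\cdot r_k-R_k(\omega)|\le\frac1{8n}.$$

On $G_{i,S}$, put
$$z_k=\Big(K+\frac1{4n}\Big)\eta\mathbf 1+\eta r_k\quad(k\in S\setminus\{i\}),\qquad z_k=\frac\eta{8n}\mathbf 1\quad(k\notin S).$$
These bundles lie between $0$ and $\beta\mathbf 1$. Since $\sigma N=\eta/(8n)$, they pass all tests at level $v_k$.

If $i\in A(v)$, take $z_i=3\cdot\mathbf 1$. Otherwise take $z_i=(1-\delta)\mathbf 1-\sum_{k\ne i}z_k$, which is nonnegative. By (3),
$$\begin{aligned}y_\omega\cdot z_i&\ge1-\frac\eta8-(|S|-1)K\eta-\eta\big(|S|-1-R_i(\omega)\big)-\frac{3(n-1)\eta}{8n}\\&=b_i+\eta R_i(\omega)+\frac{3\eta}{8n}.\end{aligned}$$
So buyer $i$ passes all tests as well. This proves (E2).

**Parameters.** Take $B=\lfloor g^{1/4}\rfloor$ and $D=\lfloor\gamma^2/(2880n^2\varepsilon)\rfloor$. For small $c$ we have $1\le D\le g^{1/20}$. Since $K\le5nD$, inequality (1) holds.

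The number of goods is $O(Kq^2)=O(D^5B^2\log^2B)$, which is at most $g$ for large $g$. We pad it to $g$. The precision is $O(D\log g)\le g$. Lemma 1 allows $M=\Theta(N^{1/n})=g^{\Omega(\gamma^2/\varepsilon)}$.

**The reduction.** After running the assumed protocol, the buyers announce the numbers $v_k$ and compute the colors of the points below $v$. By Lemmas 1 and 2, these $O(\log N)$ further bits solve one of the $r=\binom n3$ shared instances with probability $2/3$.

Let $\mu$ be any distribution on shared instances, and draw all $r$ instances independently from it. Some fixed $\chi_J$ is solved with probability at least $2/(3r)$. Fixing the coins and the other instances gives a deterministic two-party protocol with this success probability under $\mu$.

By the minimax theorem, some randomized protocol of the same cost has this success probability on every instance. Solutions can be checked with $O(\log M)$ bits, so $O(r)$ repetitions raise it to $3/4$. The cost is therefore $M^{\Omega(1)}$. ∎

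**Smooth utilities.** The theorem also holds under the differentiability assumed in [Vaz10]. Interpolate the needs smoothly and monotonically, with bounded slopes. With $\Omega$ the set of all claims, define $\tilde f_k(x)$ as the solution $u$ of
$$\sum_{\omega\in\Omega}\exp\Big(\frac{d_k(y_\omega,u)+\sigma u-y_\omega\cdot x}{\theta}\Big)=|\Omega|,\qquad\theta=\frac{\varepsilon}{n\ln|\Omega|}.$$
The left side is convex in $x$ and has positive derivative in $u$, so $\tilde f_k$ is smooth and quasiconcave. Also $f_k(x)\le\tilde f_k(x)\le f_k(x+\frac\varepsilon n\mathbf 1)$. Adding $\frac\varepsilon n\mathbf 1$ to each bundle thus turns a dispersed $\varepsilon$-outcome for $\tilde f$ into a dispersed $2\varepsilon$-outcome for $f$.

### 5.2 Computation

The utilities above have exponentially many tests, and we do not know how to evaluate them quickly. We now enlarge the family of tests to a polytope, on which the needs are concave and can be computed by list decoding.

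**Theorem 4.** *Fix $n\ge3$, $\ 0<\gamma\le1/4$ and $\kappa>0$. Finding a $\gamma$-dispersed $g^{-\kappa}$-outcome is PPAD-hard, for markets of polynomial precision in which $f_k(x)\ge u$ is decidable in polynomial time.*

*Proof.* Let every $\chi_J$ be a given planar instance, presented by a circuit. Take $N=2^D$ with $D=O(\log M)$ large enough for Lemma 1. Put $K=n(D+1)$ and $\tau=1/(8K)$. Choose a prime $q$ between $8D/\tau^3$ and twice that number.

**Goods and tests.** Each block is one copy of $[K]\times\mathbf F_q\times\mathbf F_q$, with layers $(k,s)$ for $k\in[n]$ and $0\le s\le D$. Its tests form the polytope $Y$ of probability vectors that give mass $1/(Kq)$ to every row $\{(\ell,a,\cdot)\}$. For $t\in T$, the labels $\lceil t_k/2^s\rceil$, which have degree at most $D$, define a test $y_t\in Y$.

A *dyadic interval* is a set $I=\{(j-1)2^s+1,\dots,j2^s\}\subseteq[N]$. Let $\phi_{k,I}$ be the filter of label $j$ in layer $(k,s)$, and put $W_{k,I}(y)=y\cdot\phi_{k,I}\in[0,1]$. By (2), $W_{k,I}(y_t)$ equals $1$ if $t_k\in I$, and is at most $\tau$ otherwise.

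**Needs.** Let $\operatorname{dec}(v)$ be the partition of $\{1,\dots,v\}$ into dyadic intervals of distinct lengths. Define
$$C_k(y,u)=\min_{\mathcal I}\sum_{I\in\mathcal I}\big(W_{k,I}(y)+\tau\big),\qquad P_k(y,v)=\sum_{I\in\operatorname{dec}(v)}\big(W_{k,I}(y)-\tau\big)^+,$$
where $\mathcal I$ ranges over the families of dyadic intervals covering $\{1,\dots,\min(u,N)\}$. Let
$$V_i=\Big\{v\in\{0,\dots,N\}^n:\sum_kv_k<N+n,\ i\notin A(v)\Big\},\qquad\Phi_i(y)=\max_{v\in V_i}\sum_kP_k(y,v_k).$$
The set $V_i$ contains $0$ and is closed downward. The function $C_k$ is concave in $y$, and $\Phi_i$ is convex with values in $[0,K]$. On block $G_i$, for integer $u\ge 0$, set
$$d_k(y,u)=\eta\,C_k(y,u)+[\,k=i,\ u\ge1\,]\big(1-\eta/2-\eta\,\Phi_i(y)\big).$$

**Condition (E1).** Let $i=\operatorname{col}(t)$ and $S=\operatorname{supp}t$. We have $C_k(y_t,t_k)\ge1$ for $k\in S$, and $P_k(y_t,v_k)\le[\,1\le t_k\le v_k\,]$ for all $k$. No $v\in V_i$ satisfies $t\le v$, so $\Phi_i(y_t)\le|S|-1$. The needs on the test $y_t$ of $G_i$ therefore sum to at least $1+\eta/2$.

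**Condition (E2).** Let $r_k=\sum_{I\in\operatorname{dec}(v_k)}\phi_{k,I}$, whose entries lie in $[0,K]$. Since $(D+1)\tau=1/(8n)$,
$$C_k(y,v_k)\le y\cdot r_k+\frac1{8n},\qquad P_k(y,v_k)\ge y\cdot r_k-\frac1{8n}.$$
For $k\ne i$, the bundle $z_k=\eta r_k+\frac\eta{4n}\mathbf 1\le\beta\mathbf 1$ thus passes all tests at level $v_k$. Choose $z_i$ as in Theorem 3. If $i\notin A(v)$, then $v\in V_i$, and
$$d_i(y,v_i)+\sigma N\le1-\frac{3\eta}8+\frac\eta{4n}-\eta\sum_{k\ne i}y\cdot r_k=y\cdot z_i .$$

**Evaluation.** Fix $y\in Y$ and a buyer $k$. Call $I$ *heavy* if $W_{k,I}(y)>\tau$. Rescale the rows of a layer to have mass $1$, and mark the entries that are at least $\tau/2$. At most $2q/\tau$ points are marked. The polynomial of a heavy interval passes through more than $\tau q/2\ge\sqrt{D\cdot2q/\tau}$ of them.

The algorithm of Guruswami and Sudan [GS99] lists, in polynomial time, all polynomials of degree at most $D$ that pass through more than $\sqrt{Dm}$ of $m$ given points. So we can list all heavy intervals.

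To compute $C_k(y,u)$, recurse down the dyadic tree, comparing the cost of using an interval with the cost of covering within its two halves. An interval inside $\{1,\dots,u\}$ that is not heavy need not be split: it costs at most $2\tau$, and any finer cover costs at least $2\tau$. So we split only heavy intervals and the at most $D$ intervals that contain both $u$ and $u+1$.

For each $I$, the integers $v$ with $I\in\operatorname{dec}(v)$ form an interval, possibly empty. Hence $P_k(y,\cdot)$ is a step function with polynomially many steps. As $V_i$ is closed downward, the maximum defining $\Phi_i(y)$ is attained at a vector of left endpoints of steps. For fixed $n$ there are polynomially many such vectors. Testing one for membership in $V_i$ takes at most $4^n$ evaluations of the coloring.

These computations also return an affine piece of $d_k(\cdot,u)$ that is tight at $y$ and has coefficients of polynomial length. So minimizing the convex function $y\cdot x-d_k(y,u)$ over $Y$ is a linear program with a polynomial time separation oracle. It can be solved exactly [GLS88, Theorem 6.4.9], and this decides whether $f_k(x)\ge u$.

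Finally, pad the market with polynomially many goods so that $g^{-\kappa}$ satisfies (1). Lemmas 1 and 2 complete the reduction. ∎

## 6 The Algorithms

The construction of Theorem 3 distinguishes $g^{\Omega(1/\varepsilon)}$ utility levels at accuracy $\varepsilon$. The next lemma is the reason no market distinguishes substantially more.

**Lemma 5.** *Let $z^1,\dots,z^m\in[0,1]^g$, $\ p^1,\dots,p^m\in\Delta$ and $0<\theta\le1$. Suppose $p^k\cdot z^l-p^k\cdot z^{l'}\ge\theta$ whenever $l'<k<l$. Then $m\le g^{O(1/\theta)}$.*

*Proof.* We may assume $m=3s$. Put $H(k)=\sum_{l\ne k}z^l/(l-k)$. For $s<k\le2s$, pair the terms $l=k\pm d$ for $d\le s$. The pairs contribute at least $\theta\ln s$ to $p^k\cdot H(k)$, and the remaining terms contribute at least $-1$. So for each of these $s$ values of $k$, some coordinate of $H(k)$ is at least $\lambda=\theta\ln s-1$.

Each coordinate of $H$ is the discrete Hilbert transform of a sequence with $3s$ entries in $[0,1]$. For $r\ge2$, this transform has norm $\pi\cot(\pi/2r)\le2r$ on $\ell^r(\mathbf Z)$ [BK19]; the classical bound $O(r)$ would suffice. If $\lambda>0$, it follows that
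$$s\lambda^r\le g\,(2r)^r\,3s .$$
Taking $r=\max(2,\ln3g)$ gives $\lambda\le2er$. Hence $\ln s=O(\ln g)/\theta$. ∎

Both algorithms use the following setup. Let $\delta$ be a small constant multiple of $\varepsilon$, and let $h=2^{-L}\delta/n$. Buyer $i$'s *ladder* consists of the multiples of $h$ in $[0,f_i(2\cdot\mathbf 1)]$. It has at most $2^\Lambda$ levels, where $\Lambda=O(L+\log(1/\varepsilon))$. For a vector $u$ of levels, let
$$\rho(u)=\min\Big\{\rho:\ \sum_ix_i\le\rho\mathbf 1\text{ for some bundles with }f_i(x_i)\ge u_i\Big\}.$$
The sum of the upper level sets is convex and closed upward, so separation gives
$$\rho(u)=\sup_{p\in\Delta}\sum_ie_i(p,u_i).\tag{4}$$

We need two subroutines. Each is a convex program that the ellipsoid method solves in time polynomial in $g$, $L$ and $\log(1/\delta)$, using membership queries [GLS88, Section 4.3].

- **(S1)** Find bundles that attain $u$ and whose largest total demand for a good, denoted $\tilde\rho(u)$, is at most $\rho(u)+\delta$.
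- **(S2)** Maximize $\sum_ie_i(p,u_i)$, or $\min_i\big(e_i(p,u_i)-p\cdot w_i\big)$, to within $\delta$ over the prices $p\in\Delta$ with all $p_j\ge\delta/g$.

The required bounds are available. Each upper level set contains $2\cdot\mathbf 1+\mathbf R_+^g$, and at the prices in (S2) cheapest bundles lie in $[0,2g/\delta]^g$. An approximately feasible bundle is made feasible by adding a small multiple of $\mathbf 1$. Passing from $p$ to $(1-\delta)p+(\delta/g)\mathbf 1$ retains at least a $1-\delta$ fraction of each $e_i$.

**Theorem 6.** *Fix $n$. For $0<\varepsilon<1$, an $\varepsilon$-equilibrium of an exchange market of precision $L$ can be computed with $g^{O(1/\varepsilon)}L^{O(1)}$ queries, in time polynomial in this number and the length of the endowments.*

*Proof.* Take $\delta=\varepsilon/10$. We maintain a partition of each ladder into intervals, initially a single interval. A *box* is a product of one interval for each buyer, with lower corner $u^-$ and upper corner $u^+$. It is *bad* if
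$$\tilde\rho(u^-)\le1-3\delta\qquad\text{and}\qquad\tilde\rho(u^+)>1 .$$
While a bad box exists, choose one and halve each of its intervals that is not a single level. A bad box is not a single point, so some interval is halved.

**Number of rounds.** The *type* of a chosen box records, for each buyer, either that the interval is a single level or how many halvings produced it. There are at most $(\Lambda+2)^n$ types. In any coordinate, two chosen boxes of the same type have either two single levels or two disjoint intervals, since a halved interval never returns.

Apply the Erdős–Szekeres theorem once per coordinate. Among $m^{2^n}$ boxes of one type there are $m$, numbered $1,\dots,m$, that are monotone in every coordinate. Thus the buyers split into sets $U$ and $U'$ such that, for $k<l$,
$$u_i^{+,k}\le u_i^{-,l}\quad(i\in U),\qquad u_i^{+,l}\le u_i^{-,k}\quad(i\in U').$$

Let $x^k$ be the allocation found for the lower corner of box $k$, and put $z^k=\sum_{i\in U}x_i^k\in[0,1]^g$. Since $\rho(u^{+,k})>1-\delta$, equation (4) gives prices $p^k$ with $\sum_ie_i(p^k,u_i^{+,k})\ge1-\delta$. Put $c_k=\sum_{i\in U}e_i(p^k,u_i^{+,k})$.

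For $l>k$, the buyers in $U$ reach their levels $u_i^{+,k}$ in $x^l$. So $p^k\cdot z^l\ge c_k$. For $l<k$, the buyers in $U'$ reach theirs, so
$$p^k\cdot z^l\le1-3\delta-\sum_{i\in U'}e_i(p^k,u_i^{+,k})\le c_k-2\delta .$$
Lemma 5 gives $m\le g^{O(1/\varepsilon)}$. The number of rounds, and hence the number of boxes, is at most $g^{O(1/\varepsilon)}L^{O(1)}$.

**Finding the equilibrium.** The market with endowments $(1-5\delta)w_i$ has a quasi-equilibrium [MWG95, Proposition 17.BB.2]. By local non-satiation, this gives $p^*\in\Delta$ and bundles $x_i^*$ with
$$\sum_ix_i^*\le(1-5\delta)\mathbf 1,\qquad e_i(p^*,f_i(x_i^*))\ge(1-5\delta)\,p^*\cdot w_i .$$
Round each $f_i(x_i^*)$ up to a multiple $u_i$ of $h$. The bundle $x_i^*+(\delta/n)\mathbf 1$ attains $u_i$, so $u_i$ is on the ladder and $\rho(u)\le1-4\delta$.

The final box containing $u$ therefore has $\tilde\rho(u^-)\le1-3\delta$. It is not bad, so $\tilde\rho(u^+)\le1$. The prices $p=(1-\delta)p^*+(\delta/g)\mathbf 1$ satisfy
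$$e_i(p,u_i^+)\ge p\cdot w_i-6\delta\quad\text{for all }i .$$

Run (S1) and (S2) on the upper corner of every box. Stop at a box where $\tilde\rho(u^+)\le1$ and the prices found have $\min_i(e_i(p,u_i^+)-p\cdot w_i)\ge-8\delta$, evaluated to within $\delta$. We have shown that such a box exists. Its bundles and prices form an $\varepsilon$-equilibrium. ∎

**Theorem 7.** *For $n\ge2$, an $\varepsilon$-outcome in which buyers 1 and 2 each have share at least $1/2-\varepsilon$ can be computed in time polynomial in $g$, $L$ and $\log(1/\varepsilon)$.*

*Proof.* Give the other buyers nothing. While $\rho\le2$, one step up a ladder raises $\rho$ by at most $\delta$. At the top of either ladder, $\rho>3/2$.

So binary search finds a level $s^*$ with $\rho(s^*,0)=1\pm O(\delta)$. For any level $s\le s^*$, it also finds $t(s)$ with $\rho(s,t(s))=1\pm O(\delta)$, and we take $t(s^*)=0$. By (4), subroutine (S2) gives prices $p(s)$ with
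$$e_1(p(s),s)+e_2(p(s),t(s))\ge1-O(\delta).$$
The first term is $0$ at $s=0$ and at least $1-O(\delta)$ at $s=s^*$. Another binary search finds adjacent levels $s$ and $s+h$ at which it is at most $1/2+\delta$ and at least $1/2-\delta$, respectively.

Let $u=(s+h,\max\{t(s),t(s+h)\})$. Then $\rho(u)\le1+O(\delta)$, and (S1) gives bundles $x$ attaining $u$. Both $p(s)$ and $p(s+h)$ make $x$ an $O(\delta)$-outcome. By concavity of $e_i$, so does every convex combination of the two.

At $p(s)$, buyer 2 has share at least $1/2-O(\delta)$, so buyer 1 has at most $1/2+O(\delta)$. At $p(s+h)$, buyer 1 has at least $1/2-\delta$. A suitable combination gives both of them $1/2\pm O(\delta)$. ∎

### 6.1 The lower bounds fail for concave utilities

If $f_i$ is concave, then $e_i(p,\cdot)$ is convex and at most $2$ on $[0,F_i]$, where $F_i=f_i(2\cdot\mathbf 1)$. Hence
$$e_i(p,u')-e_i(p,u)\le\frac{2(u'-u)}{F_i-u}\qquad\text{for }0\le u<u'\le F_i .$$
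Partition each ladder into $O(\Lambda/\delta)$ intervals on which this bound is at most $\delta/n$. By (4), no box is bad. For fixed $n$, the algorithm of Theorem 6 then runs in time polynomial in $g$, $L$ and $1/\varepsilon$, in line with [GTV22].

## 7 The Middleman's Profit

Give each buyer one dollar, and let the seller's prices in dollars be $Pp$, with $p\in\Delta$. The seller's revenue is $P$, up to a factor $1\pm\varepsilon$, and the middleman keeps the rest of the $n$ dollars. He sells to nobody at a loss if $Pp\cdot x_i\le1$ for all $i$. Fisher's equilibrium has $P=n$.

**Corollary 8.** *Fix $n\ge3$ and $0<\gamma<1$, and consider markets of polynomial precision.*

1. *An $\varepsilon$-outcome with no sale at a loss and $P\ge2-8\varepsilon$ can be found in polynomial time.*
2. *For $\varepsilon$ between $g^{-1/20}$ and a small constant, and precision at most $g$, the randomized communication complexity of finding one with $P\ge2+\gamma$ is $g^{\Theta(1/\varepsilon)}$. The same holds for an $\varepsilon$-equilibrium of Fisher's model with equal budgets.*
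3. *Both problems in (2) are PPAD-hard for $\varepsilon=g^{-\kappa}$, for any fixed $\kappa>0$.*

*Proof.* In Theorem 7 every share is at most $1/2+2\varepsilon$, which gives (1).

If $P\ge2+\gamma$, every share is at most $1/(2+\gamma)$, while the shares sum to at least $1-\varepsilon$. For $\varepsilon\le\gamma/12$ the outcome is therefore $\gamma/4$-dispersed. Theorems 3 and 4 give the lower bounds, and by Section 2.2 they apply to Fisher equilibria too.

For the upper bound, Theorem 6 gives an $(\varepsilon/n)$-equilibrium with equal incomes. Its shares are at most $1/n+\varepsilon$, so for small $\varepsilon$ it allows $P\ge2+\gamma$. ∎

Capping the middleman's markups does not help either. If every buyer pays between $1$ and $\mu$ times the cost of her bundle, then for $\varepsilon\le1/2$ every share is at least $1/(2n\mu)$. Theorems 3 and 4 then apply with $\gamma=1/(2n\mu)$, within their stated ranges.

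We leave open what happens when $\varepsilon$ is a fixed constant and the number of buyers grows. In particular, we do not know whether a constant fraction of the money can then be passed on to the seller in polynomial time.
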